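# The Limits of Boosting for Combining Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification, an efficient learner that is slightly better than guessing can be boosted to any accuracy. We show that, under standard cryptographic assumptions, the corresponding statement for ranking is false. We work in the framework of RankBoost, where examples are ordered pairs from an arbitrary distribution and the output must be a linear order.

Assuming one-way functions, we construct for every rational α in (0, 1/2) a class of linear orders that can be learned efficiently to ranking loss α, but to no smaller loss, however the output order is represented. Assuming that learning parity with noise is hard, we give a simple class of scoring functions for which every sufficiently accurate predictor that can be found efficiently contains a cycle on almost every query. Both classes are noise-free, and both are easy to learn if cycles are tolerated. We also determine exactly which loss guarantees for weak rankings on a finite rating scale can be boosted. The threshold is the minimum cycle mean of the loss, and RankBoost attains it.

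## 1. Introduction

Imagine a search engine with a good training procedure. Given any distribution of judgments of the form "this document should be above that one," the procedure returns a ranking that misorders at most one pair in a hundred. The judgments contain no noise, and all come from a single linear order. The engine's owner would like to reduce the error to one pair in a thousand.

In classification, Schapire's (1990) theorem grants every request of this kind: reweight the examples, retrain, and take a vote. Here too a vote decides almost every pair correctly. But its decisions may contain cycles, in which case they are not a ranking. Since the true order has no cycles, one might expect this defect to be repairable.

The RankBoost algorithm of Freund, Iyer, Schapire and Singer (2003) avoids cycles by adding scores. Its guarantee depends on the average *numerical* difference between the scores that a weak ranking gives to the better and the worse instance. For two-valued weak rankings, this difference measures how much more often the ranking is right than wrong. However, it can be at most 1/(N−1) on the consecutive pairs of a list of N instances. So a basic question remains. If we can always find an order that gets most pairs right, can we find one that gets nearly all pairs right?

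In this paper, we answer this question in the negative. Section 2 describes the framework.

In Section 3, we study weak rankings that take L values. We find the exact boosting threshold for every loss function on such ratings, and show that RankBoost succeeds everywhere below it. For the ranking loss, the threshold is 1/L. The negative half of this result is elementary because its targets leave most pairs unranked. The rest of the paper treats the harder case in which the target orders every pair and the weak learner must cope with all of them.

In Section 4, we give a simple class of scoring functions for which loss ε can be reached in time $n^{O(\log(1/\varepsilon))}$. If learning parity with noise is hard, time polynomial in n and 1/ε does not suffice. Under the low-noise version of this assumption, the exponent is optimal up to a constant factor. The lower bound applies even to a ranker that sees all the documents for a query together.

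In Section 5, we prove our main theorem. If one-way functions exist, then at every rational level α in (0, 1/2) there is a weak learner whose loss cannot be reduced by any constant amount. In particular, the owner above may be unable to reach even 0.99 percent. These lower bounds hold for all efficient algorithms, whether or not they call the weak learner.

Earlier positive results need additional structure. The analyses of Freund et al. (2003) and Rudin and Schapire (2009) use numerical edges and margins. Long and Servedio (2007) boost any advantage when the feedback is bipartite and the two members of a pair are drawn independently. Balcan et al. (2008) and Ailon and Mohri (2008) turn a pairwise predictor into a ranking of a given list. They measure the predictor's error on all the pairs of the list that the feedback orders, whereas we allow arbitrary distributions on pairs.

Earlier negative results concern different obstacles. Cohen, Schapire and Singer (1999) prove that finding the order closest to a weighted vote is NP-hard for three-valued rankings and easy for two-valued ones. Duchi, Mackey and Jordan (2013) derive related limits on surrogate losses. Both rely on conflicting preferences. Pitt and Valiant (1988) restrict the syntax of the hypothesis, which we leave free.

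Closest in spirit are two studies of when boosting is possible. Bousquet et al. (2020) relate the conversion of large majorities into legal hypotheses to a Helly number, and Bressan et al. (2025) find boosting thresholds for cost-sensitive classification. Neither gives a computational separation for ranking. We credit borrowed techniques where they are used.

## 2. A Formal Framework for Weak and Strong Ranking

For each n, let $\mathcal X_n$ be a set of *instances*, encoded as strings of length polynomial in n. A *target* is a set Φ of *crucial pairs* $(x_0,x_1)$, each meaning that $x_1$ belongs above $x_0$. A target is *total* if it is a strict linear order on $\mathcal X_n$. The learner knows a class of possible targets. It receives independent examples from an unknown distribution D on the crucial pairs of one of them.

We distinguish three kinds of hypotheses.

- A *preference function* is a circuit P, where $P(x_0,x_1)=1$ means that $x_1$ is placed above $x_0$. We never have $P(x_0,x_1)=P(x_1,x_0)=1$.
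- A *ranking* is a preference function that is a linear order on $\mathcal X_n$.
- A *scoring function* is a circuit H with integer output. It places $x_1$ above $x_0$ if $H(x_1)>H(x_0)$.

As in Freund et al. (2003), the *ranking loss* $\mathrm{rloss}_D$ of a hypothesis is the probability, over $(x_0,x_1)\sim D$, that it does not place $x_1$ above $x_0$. Breaking ties lexicographically turns a scoring function into a ranking with no larger loss. Our learning algorithms output scoring functions, while our lower bounds hold for all rankings.

**Definition.** A class is *learnable to loss α*, by hypotheses of a given kind, if some algorithm has the following property. For every target in the class, every D, and all η, δ > 0, it runs in time poly(n, 1/η, 1/δ) and, with probability at least 1−δ, outputs a hypothesis of that kind with loss at most α+η.

*Weak* learning is the case α < 1/2, and *strong* learning is the case α = 0.

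We use two standard facts about a family of M hypotheses, each holding with probability at least 1−δ. First, every member that is correct on m examples has loss at most $\ln(M/\delta)/m$. This is Occam's razor (Blumer et al., 1987). Second, $O(\eta^{-2}\log(M/\delta))$ examples suffice to estimate all M losses to within η.

These facts locate the difficulty. If a class is weakly learnable, then running AdaBoost (Freund and Schapire, 1997) on pairs learns it strongly by preference functions. So any obstacle must come from transitivity. If the targets are total and have short descriptions, then any target consistent with a polynomial sample is an accurate ranking. So the obstacle must also be computational. Finally, if NP ⊆ BPP, every class of polynomial-size scoring functions is strongly learnable by searching for a consistent circuit. Some complexity assumption is therefore unavoidable for such classes.

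## 3. Boosting Weak Rankings on a Finite Scale

Fix L ≥ 2 and a loss function $\lambda:[L]^2\to[0,1]$, where $[L]=\{1,\dots,L\}$. A *(λ, α)-weak learner* is defined as in Section 2, except that it outputs a circuit $h:\mathcal X_n\to[L]$ with

$$\mathrm E_D\,\lambda(h(x_0),h(x_1))\le\alpha+\eta .$$

The *minimum cycle mean* of λ is

$$\theta(\lambda)=\min\ \frac1k\sum_{j\in\mathbb Z_k}\lambda(a_{j-1},a_j),$$

where the minimum is over k ≥ 1 and $a_0,\dots,a_{k-1}\in[L]$. Closed walks decompose into simple cycles, so the minimum is attained with distinct $a_j$.

**Theorem 1** *If α < θ(λ), then every class with a (λ, α)-weak learner is strongly learnable by scoring functions, using RankBoost on thresholds of the weak learner's outputs.*

*If α ≥ θ(λ), there is a class with a (λ, α)-weak learner on which every algorithm that outputs a ranking from m examples has expected loss at least $(1-m2^{-n})/L$ for some target and distribution.*

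**Proof:** Write θ = θ(λ), and suppose α < θ. Give a step from a to b the weight θ−λ(a,b). No closed walk has positive weight, so we may define φ(b) as the largest weight of a walk ending at b. Then

$$\varphi(b)-\varphi(a)\ge\theta-\lambda(a,b)\quad\text{for all }a,b. \tag{1}$$

In particular, $|\varphi(b)-\varphi(a)|\le1$.

Run the weak learner with η = (θ−α)/2 on any distribution over crucial pairs. By (1), its output satisfies $\mathrm E[\varphi(h(x_1))-\varphi(h(x_0))]\ge(\theta-\alpha)/2$. Also,

$$\varphi(h(x))=\varphi(1)+\sum_{a=1}^{L-1}\bigl(\varphi(a+1)-\varphi(a)\bigr)\,[\![h(x)>a]\!],$$

where $[\![\cdot]\!]$ is the indicator of a predicate. Hence some threshold $g(x)=[\![h(x)>a]\!]$ has edge $r=\mathrm E[g(x_1)-g(x_0)]$ with $|r|\ge\gamma:=(\theta-\alpha)/(2L)$.

Freund et al. (2003, Theorem 1 and Equation (4)) show that the training loss of RankBoost is at most $\prod_t Z_t$, where a [0,1]-valued weak ranking with edge r and weight w gives

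$$Z_t\le\tfrac{1-r}{2}e^{w}+\tfrac{1+r}{2}e^{-w}.$$

Taking $w=\tfrac12\,\mathrm{sign}(r)\ln\frac{1+\gamma}{1-\gamma}$ yields $Z_t\le\sqrt{1-\gamma^2}$. After $T=\lfloor2\gamma^{-2}\ln m\rfloor+1$ rounds, all m training pairs are correctly ordered.

We allow each call to fail with probability δ/(2T). The final score is a multiple of a signed sum of T thresholds, so its description has length poly(n, 1/δ, log m). Occam's razor proves the first claim.

For the second claim, take a cycle $a_0,\dots,a_{k-1}$ of mean θ with 2 ≤ k ≤ L, going around twice if it is a loop. Let $\mathcal X_n=\{0,1\}^n\times\mathbb Z_k$. Each function $b:\{0,1\}^n\to\mathbb Z_k$ defines a target whose crucial pairs are $((q,b(q)-1),(q,b(q)))$, one for each q.

On every such pair, the k functions $h_i(q,j)=a_{j+i}$ have average λ-loss θ. Choosing the empirically best of them is thus a (λ, α)-weak learner.

Now let b be uniformly random and let D be uniform. If q does not occur in the sample, its crucial pair is a uniformly random step of a k-cycle. Every ranking misorders at least one of these k steps. ■

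For the ranking loss $\lambda(a,b)=[\![b\le a]\!]$, every cycle has a step that does not ascend, and the cycle 1, 2, …, L has only one. The threshold is therefore exactly 1/L. This matches the classical condition under which supermajority voting on L alternatives is acyclic (Greenberg, 1979). Two-valued weak rankings, which are the ones used by Freund et al., are the only ones for which the familiar threshold of 1/2 survives.

By contrast, suppose λ(a,b) is a convex function of b−a, as a scaled exponential loss is. Then Jensen's inequality shows that θ(λ) is the loss of a constant score, so every advantage over a constant score can be boosted.

## 4. A Simple Class That Is Weakly but Not Strongly Learnable

We now turn to total targets. Let $d=\lfloor\log_2 n\rfloor$ and $N=2^d$. We identify $\mathbb F_2^d$ with $\mathbb Z_N$ by binary notation, most significant bit first.

An instance is a pair (A, j), consisting of a *query* $A\in\mathbb F_2^{d\times n}$ and a *document* $j\in\mathbb Z_N$. For a function b from queries to $\mathbb Z_N$, define

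$$H_b(A,j)=N\cdot\mathrm{int}(A)+\bigl((j-b(A))\bmod N\bigr),$$

where int(A) is A read as an integer. Thus the documents of each query lie on a circle, and b(A) says where to cut it.

The class of *parity rotations* consists of the orders given by $H_b$ with $b(A)=As$, for $s\in\mathbb F_2^n$.

All the functions $H_b$ agree on pairs from different queries. For a crucial pair $((A,j),(A,j'))$,

$$H_b\text{ misorders the pair}\iff b(A)\in F:=\{j+1,\dots,j'\}, \tag{2}$$

where the interval is cyclic. We call F the *forbidden interval* of the pair. It never contains As.

### 4.1 An Efficient Weak Learner

**Theorem 2** *For every integer K ≥ 2, a scoring function with loss at most 1/K + η on parity rotations can be found, with probability at least 1−δ, in time $n^{O(\log K)}\,\mathrm{poly}(1/\eta,1/\delta)$.*

An example tells us only that As avoids an interval, and expressing this may require an equation of degree d in s. The learner avoids high degrees by locating As one bit at a time. While only a few prefixes remain possible, equations of low degree can tell them apart. Once many remain possible, cutting the circle at a random one of them is already good enough.

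We store equations by linearization, as in Arora and Ge (2011), and generalize by taking their span, as in Helmbold, Sloan and Warmuth (1992). Let $\Delta=\lfloor2\log_2(2K)\rfloor$. The learner maintains a linear space W of multilinear polynomials over $\mathbb F_2$, in n variables and of degree at most Δ. Initially W = {0}. Write $A_i$ for the first i rows of A. Figure 1 computes a list of candidate prefixes of As.

> Algorithm **Candidates**
> Given: a space W and a query A.
> Initialize: i = 0, and Λ contains only the empty string.
> While |Λ| < K and i < d:
>
> 1. Increase i by one. Let $C\subseteq\mathbb F_2^i$ consist of both one-bit extensions of each member of Λ.
> 2. Find a linear map π from $\mathbb F_2^i$ to at most Δ bits that is injective on C.
> 3. For u ∈ C, let $p_u(z)=\prod_t\bigl(1+\pi_t(A_iz+u)\bigr)$, reduced to multilinear form.
> 4. Set $\Lambda=\{u\in C:p_u\notin W\}$.
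>
> Output Λ and the polynomials $p_u$ for u ∈ Λ.

Figure 1: Finding candidate positions for the cut.

**Proof of Theorem 2:** We first implement step 2. Greedily and deterministically, find a maximal subspace $Z\subseteq\mathbb F_2^i$ that contains no difference of two distinct members of C. Let π be the quotient map, which is then injective on C. By maximality, every nonzero coset of Z contains such a difference. The quotient thus has at most $1+\binom{|C|}2\le(2K)^2$ elements, as required. Since $2^i\le n$, this takes polynomial time.

We maintain the invariant that every polynomial in W vanishes at s. Under this invariant, Λ always contains the true prefix $A_is$. Indeed, by induction $A_is\in C$. Injectivity of π then gives, for u ∈ C,

$$p_u(s)=1\iff u=A_is. \tag{3}$$

So the polynomial of the true prefix is not in W.

The *block* of a prefix u is the interval of numbers whose binary expansions begin with u. Consider an example whose two instances have the same query A. We say that it *triggers an update* if the block of some output candidate u lies inside its forbidden interval. In that case we enlarge W by $p_u$.

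Since As is not forbidden, u is not the true prefix. By (3), the invariant is preserved. Since $p_u$ was not in W, the dimension of W increases. There are therefore at most $U=(n+1)^\Delta$ updates.

We process examples until $\lceil(2/\eta)\ln(2(U+1)/\delta)\rceil$ consecutive ones trigger no update. Take a union bound over the at most U+1 successive spaces. With probability at least 1−δ/2, a fresh example triggers an update of the final space with probability at most η/2.

Fix this space. For t = 1, …, K, let $b_t(A)$ be the first element of the block of the t-th candidate for A, using the last candidate if there are fewer than t. We claim that a crucial pair that triggers no update is misordered by at most one of $H_{b_1},\dots,H_{b_K}$.

Suppose $H_{b_t}$ misorders it. By (2), the corresponding block begins in F. It is not contained in F, so it contains both j′ and j′+1. If the procedure stopped at i = d, the blocks are singletons and this is impossible. Otherwise the K blocks are disjoint, and at most one contains j′. This proves the claim.

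It follows that the K scoring functions have average loss at most 1/K + η/2. We estimate their losses to within η/4 on a fresh sample, with failure probability δ/2, and output the best. All operations on W are linear algebra in dimension at most $U=n^{O(\log K)}$. ■

### 4.2 Accuracy Forces Cycles

The assumption $\mathrm{LPN}_\nu$, that learning parity with noise rate ν is hard, is as follows (Blum et al., 1993). Let $s\in\mathbb F_2^n$ be uniform. No polynomial-time algorithm can distinguish, with non-negligible advantage, uniform samples in $\mathbb F_2^{n+1}$ from independent samples $(a,\langle a,s\rangle+\xi)$, where a is uniform and ξ = 1 with probability ν.

This is commonly assumed for every constant ν > 0. The low-noise version takes $\nu=n^{-c}$ for a constant 0 < c < 1, as in Alekhnovich (2003).

**Theorem 3** *Assume $\mathrm{LPN}_\nu$ with ν ≤ 1/4. Let $i=i(n)$ be efficiently computable with 2 ≤ i ≤ d, and let $k=2^i$. There are distributions $D_s$ on the crucial pairs of the parity rotations with the following property.*

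*Let s be uniform, and let a polynomial-time algorithm produce a preference function P from m examples drawn from $D_s$. With probability at least $1-m\nu^i-o(1)$,*

$$\Pr_A\bigl[P\text{ is acyclic on the documents of }A\bigr]\le k\cdot\mathrm{rloss}_{D_s}(P)+\frac2k, \tag{4}$$

*where A is the query of a random example. In particular, a ranking that satisfies (4) has loss at least 1/(2k).*

**Proof:** We turn a group of i samples into a pair of instances. Write the group as (B, y), with $B\in\mathbb F_2^{i\times n}$ and $y\in\mathbb F_2^i$. Let A be B followed by d−i zero rows, and let $j\in\mathbb Z_k$ be the bitwise complement of y. The pair is

$$\bigl((A,(j-1)N/k),\ (A,jN/k)\bigr). \tag{5}$$

Suppose y = Bs + ξ. By (2), this pair is crucial unless j = Bs. That happens exactly when all i noise bits equal 1, an event of probability $\nu^i$. Let $D_s$ be the law of (5) conditioned on this event not occurring. The conditioning does not change the law of A.

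Consider running the algorithm on m pairs made in this way from a source that is either uniform or noisy parity, without conditioning. Let p be the probability that its output P rejects a fresh pair from the same source, that is, outputs 0 on it. Let p′ be the probability that P rejects a pair made from uniform samples.

A distinguisher can estimate p and p′ to within $1/(4k^2)$ in polynomial time, with failure probability o(1). It accepts if its estimate of p′−p exceeds $1/(2k^2)$. For the uniform source p = p′, so it accepts with probability o(1). By assumption, the same is true for the noisy parity source. For that source, with probability 1−o(1), we thus have

$$p'\le p+\frac1{k^2}\le\mathrm{rloss}_{D_s}(P)+\nu^i+\frac1{k^2}\le\mathrm{rloss}_{D_s}(P)+\frac2{k^2}.$$

Drawing the training pairs from $D_s$ instead changes the probability of this event by at most $m\nu^i$.

For uniform samples, j is uniform and independent of A. The k pairs (5) for a given A form a cycle. If P is acyclic on A, it rejects at least one of them. So the left side of (4) is at most kp′, which proves (4). The last assertion follows since k ≥ 4. ■

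**Corollary 4** *If $\mathrm{LPN}_\nu$ holds for every constant ν in (0, 1/4], then parity rotations are learnable to every positive loss by scoring functions, and strongly learnable by preference functions, but not strongly learnable by rankings.*

*If $\mathrm{LPN}_\nu$ holds for $\nu=n^{-c}$, then for each fixed ε ≤ 1/16 the time needed to find a ranking of loss at most ε, with probability 3/4, is $n^{\Theta(\log(1/\varepsilon))}$. The constants in the exponent depend only on c.*

**Proof:** The positive statements follow from Theorem 2 and AdaBoost.

A strong learner would reach loss 1/(4n), with probability 3/4, from at most $n^C$ examples for some constant C ≥ 1. Take i = d and $\nu=2^{-C-1}$. Then $n^C\nu^d\to0$, contradicting Theorem 3.

For the second statement, take the largest i with $2^{-i-1}>\varepsilon$. Then $i\ge\tfrac12\log_2(1/\varepsilon)\ge2$. By Theorem 3, a polynomial-time learner needs more than $n^{ci}/2$ examples for large n. ■

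Taking i = d shows that an efficiently found predictor of loss o(1/n) has a cycle on almost every query. The obstacle also cannot be avoided by ranking each query separately. A procedure that reads all N documents of a query and outputs a permutation defines a preference function that is acyclic on every query, so Theorem 3 applies to it. The proof is unchanged if the procedure is randomized.

## 5. Weak Learners That Cannot Be Improved

For parity rotations, each constant loss is eventually reached by spending more polynomial time. We now construct classes for which additional polynomial time does not help.

**Theorem 5** *Suppose one-way functions exist, and let α ∈ (0, 1/2) be rational. There is a class of total targets that is learnable to loss α by scoring functions, but is not learnable to any loss β < α by rankings. Each target has a polynomial-length description from which any two instances can be compared in polynomial time.*

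*If semantically secure public-key encryption with error-free decryption exists, the targets can be taken to be polynomial-size scoring functions.*

We start with a directed graph that no linear order fits well. We then build a target in which each query contains at most one arc of that graph. One secret query holds instances for the whole graph, and the target ignores the arcs there. The learner cannot recognize the secret query from a single arc. It must therefore do about as well on ordinary queries as on the secret one, where transitivity limits its accuracy.

### 5.1 Choosing the Graph

An *oriented graph* is a simple undirected graph with a direction on each edge. An arc u → v is *backward* in a linear order that places v below u. For an oriented graph Γ with at least one arc, define

$$\mathrm{val}(\Gamma)=\min_\mu\max_{a}\Pr_{\sigma\sim\mu}[a\text{ is backward in }\sigma]=\max_\omega\min_\sigma\Pr_{a\sim\omega}[a\text{ is backward in }\sigma]. \tag{6}$$

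Here μ ranges over distributions on linear orders σ of the vertices, and ω over distributions on arcs a. The equality is the minimax theorem. We call Γ *triangle-free* if its underlying undirected graph is.

**Lemma 6** *The values of triangle-free oriented graphs are dense in [0, 1/2].*

The proof is in Appendix A. For α = 1/k with k ≥ 4, the lemma is not needed, since the directed k-cycle has value 1/k.

Let $\Gamma=\Gamma_n$ have the largest value not exceeding α among triangle-free oriented graphs on at most $2+\log\log n$ vertices. Let V be its vertex set, and let ω attain the maximum in (6). Exhaustive search and linear programming find Γ and ω in time poly(n), and |V|! ≤ poly(n). By Lemma 6, $\mathrm{val}(\Gamma_n)\to\alpha$.

Let I be the set of unordered pairs of distinct *non-adjacent* vertices, and let I(v) be the set of those containing v. For each e ∈ I, assign the bit κ(e,v) = 0 to one member v of e and the bit 1 to the other. If u and v are adjacent, then I(u) and I(v) are disjoint.

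### 5.2 The Targets

Håstad et al. (1999) show that one-way functions yield a polynomial-time map $G:\mathbb F_2^n\to\mathbb F_2^{4n}$ whose output on a uniform seed is computationally indistinguishable from uniform.

We use Naor's (1991) commitment to a bit b, namely G(w) + br. Di Crescenzo, Ishai and Ostrovsky (1998) observed that it can be opened both ways when r is a sum of two outputs of G. We allow this for just one tag, following the "all-but-one" idea in cryptography (e.g., Peikert and Waters, 2008). Placing a public key inside each instance follows Kearns and Valiant (1994). Bun and Zhandry (2016) used publicly checkable comparisons for a separation concerning private learning.

A *key* is a tuple $R=(S,(r_e)_{e\in I})$, with $S\in\mathbb F_2^{4n\times n}$ and $r_e\in\mathbb F_2^{4n}$. For a *tag* $t\in\mathbb F_2^n$, put

$$r_e(t)=r_e+St.$$

A pair $(R,t^*)$ is *admissible* if no $r_e(t)$ with $t\ne t^*$ is a sum of two outputs of G. There will be one target for each admissible pair.

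A *query* q consists of a key, a tag t, and strings $(c_e)_{e\in I}$ of length 4n. An instance is a triple $x=(q,v,(w_e)_{e\in I(v)})$, with v ∈ V and $w_e\in\mathbb F_2^n$. It is *live* for $(R,t^*)$ if its key is R, its tag t differs from $t^*$, and

$$c_e=G(w_e)+\kappa(e,v)\,r_e(t)\quad\text{for all }e\in I(v). \tag{7}$$

Two live instances with the same query have equal or adjacent vertices. Otherwise their vertices would form some e ∈ I, and adding their two equations (7) for e would express $r_e(t)$ as a sum of two outputs of G. Since Γ is triangle-free, the live instances of a query use at most two vertices.

Define the *level* of an instance x as follows.

- It is 0 if x is not live.
- It is 2 if x is live, and some live instance with the same query has a vertex with an arc to the vertex of x.
- It is 1 otherwise.

The target orders instances lexicographically by (query, level, x). This is a linear order.

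We do not need to compute levels in order to compare two instances. Liveness can be checked from $(R,t^*)$. Two live instances with the same query have equal levels if their vertices coincide. Otherwise the arc between their vertices tells us which is higher.

### 5.3 Learning to Loss α

For a key R′, a tag t′ and a bijection $\sigma:V\to\{1,\dots,|V|\}$, define the scoring function

$$h_{R',t',\sigma}(x)=\bigl(q,\ \sigma(v)\cdot[\![x\text{ is live for }(R',t')]\!],\ x\bigr),$$

with the triple encoded as an integer in lexicographic order. We do not require (R′, t′) to be admissible. We also allow R′ or t′ to be a symbol ⊥ that matches nothing. This family has $2^{\mathrm{poly}(n)}$ members.

The function $h_{R,t^*,\sigma}$ misorders a crucial pair only if both instances are live, share a query, and have vertices forming an arc that is backward in σ. Draw σ from the optimal μ in (6). Each crucial pair is then misordered with probability at most α. Hence, for every D, some $h_{R,t^*,\sigma}$ has loss at most α.

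The learner tries every σ, every R′ that is ⊥ or occurs in the sample, and every t′ that is ⊥ or occurs in the sample. It returns the function with the smallest training loss. One of these choices of (R′, t′) declares the same sample instances live as $(R,t^*)$ does. Uniform convergence over the family therefore gives loss at most α+η in polynomial time.

### 5.4 No Efficient Learner Does Better

**The hard target.** Choose S, $t^*$ and seeds $w_e^0,w_e^1$ for e ∈ I, uniformly and independently. Set

$$r_e=G(w_e^0)+G(w_e^1)+St^*.$$

For $t\ne t^*$, the string $r_e(t)=G(w_e^0)+G(w_e^1)+S(t+t^*)$ is uniform over the choice of S. At most $2^{2n}$ strings are sums of two outputs of G. So $(R,t^*)$ is admissible except with probability at most $|I|\,2^n\,2^{2n}/2^{4n}=|I|\,2^{-n}$.

**The hard distribution.** Figure 2 generates a pair using only R. Let D be the law of Draw(R) conditioned on $t\ne t^*$. For an admissible target, D is supported on crucial pairs. It is within total variation distance $2^{-n}$ of Draw(R).

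> Algorithm **Draw**
> Given: a key R.
>
> 1. Choose an arc u → v from ω, a uniform tag t, and uniform seeds $(w_e)_{e\in I}$.
> 2. Let $b_e=\kappa(e,u)$ for e ∈ I(u), let $b_e=\kappa(e,v)$ for e ∈ I(v), and let $b_e=0$ otherwise.
> 3. Set $c_e=G(w_e)+b_e\,r_e(t)$ and $q=(R,t,(c_e)_{e\in I})$.
>
> Output $x_0=(q,u,(w_e)_{e\in I(u)})$ and $x_1=(q,v,(w_e)_{e\in I(v)})$.

Figure 2: Generating an example.

**The secret query.** Let $q^*=(R,t^*,(G(w_e^0))_{e\in I})$. For every v ∈ V, define

$$x_v^*=\bigl(q^*,\ v,\ (w_e^{\kappa(e,v)})_{e\in I(v)}\bigr).$$

All of these instances satisfy (7). None is live, since their tag is $t^*$.

**Lemma 7** *Let R be chosen as above, and let u → v be an independent arc drawn from ω. Then $(R,x_u^*,x_v^*)$ is computationally indistinguishable from $(R,\mathrm{Draw}(R))$.*

**Proof:** Let $\tilde R$ be a uniform key. We show that both distributions are indistinguishable from $(\tilde R,\mathrm{Draw}(\tilde R))$.

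For the second distribution, replace each $G(w_e^1)$ in the definition of R by a uniform string. A hybrid argument over e shows that the change is undetectable, and it makes the key uniform.

For the first distribution, define $b_e$ from the arc as in Figure 2. Put $w_e=w_e^{b_e}$ and $y_e=G(w_e^{1-b_e})$. Then

$$r_e=G(w_e)+y_e+St^*,\qquad G(w_e^0)=G(w_e)+b_e\,r_e(t^*).$$

Every seed that appears in $x_u^*$ or $x_v^*$ is one of the $w_e$. These equations therefore compute the entire triple from the arc, S, $t^*$, the $w_e$ and the $y_e$, without using the seeds of the $y_e$.

So we may replace the $y_e$ by uniform strings. The key is then uniform and independent of the arc, the tag and the $w_e$. The resulting distribution is exactly $(\tilde R,\mathrm{Draw}(\tilde R))$. ■

Now suppose that the class is learnable by rankings to a loss β < α. Fix η = δ = (α−β)/4, and consider the following polynomial-time test on an input $(R,x_0,x_1)$. It generates a training sample using Draw(R) and runs the learner for its allotted time. It accepts unless the output is a circuit P with $P(x_0,x_1)=1$.

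The target is admissible with probability 1−o(1), and the training sample is within distance o(1) of a sample from D. So, with probability at least 1−δ−o(1), the output P is a ranking with loss at most β+δ.

On the input $(R,\mathrm{Draw}(R))$, the test therefore accepts with probability at most

$$\beta+2\delta+o(1).$$

On the input $(R,x_u^*,x_v^*)$, the arc u → v is independent of P and of the family $(x_v^*)_{v\in V}$, taken together. Whenever P is a ranking, it linearly orders this family, and hence V. By (6), the arc is then backward with probability at least $\mathrm{val}(\Gamma_n)$. The test accepts with probability at least

$$(1-\delta-o(1))\,\mathrm{val}(\Gamma_n)\ge\alpha-\delta-o(1).$$

The two probabilities differ by at least δ−o(1), contradicting Lemma 7. This proves the first part of Theorem 5.

### 5.5 Targets That Are Scoring Functions

For the second part, we make the order computable from single instances, given a decryption key. Add a public encryption key to R, and give the matching decryption key to the target.

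A query now also contains two ciphertexts $z_e^0,z_e^1$ for each e ∈ I. An instance also contains encryption coins $\rho_e$ for e ∈ I(v). Liveness additionally requires

$$z_e^{\kappa(e,v)}=\mathrm{Enc}(w_e;\rho_e)\quad\text{for all }e\in I(v).$$

For a query q with key R and a tag other than $t^*$, let V(q) be the set of vertices v for which the decrypted seeds $\mathrm{Dec}(z_e^{\kappa(e,v)})$ satisfy (7). The target can compute V(q). It contains the vertex of every live instance with query q, since decryption makes no errors. The argument of Section 5.2 shows that it has at most two vertices, and that these are adjacent.

Give a live instance level 2 if some member of V(q) has an arc to its vertex, and level 1 otherwise. This leaves the order unchanged. The triple (query, level, x) is now a polynomial-time score.

The learner of Section 5.3 works as before. In the lower bound, generate the encryption keys at random. Let Draw set $z_e^{b_e}=\mathrm{Enc}(w_e)$ and $z_e^{1-b_e}=\mathrm{Enc}(0^n)$. Let the secret query use $z_e^b=\mathrm{Enc}(w_e^b)$ for both values of b.

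The proof of Lemma 7 needs one preliminary step. The coins of $z_e^{1-b_e}$ appear in neither $x_u^*$ nor $x_v^*$, and the decryption key is not part of the triple. By semantic security, we may replace each of these ciphertexts by an encryption of $0^n$. The rest of the argument is unchanged. This completes the proof of Theorem 5. ■

## 6. Conclusion

Requiring a hypothesis to be a linear order breaks the equivalence between weak and strong learning. Under standard assumptions, it breaks even when the data are noise-free, the target is a small scoring function, and the weak learner is already as accurate as any fixed constant.

**Consequences for RankBoost.** RankBoost asks more of its weak learner than a small fraction of misordered pairs. Our results show that a general-purpose booster must ask for more. Among loss guarantees on a finite rating scale, RankBoost boosts every one that can be boosted.

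**Open problems.** Theorem 5 gives a constant barrier, but its proof uses transitivity on a query that the learner cannot locate. Every scoring function meets this requirement automatically. Theorem 3 needs transitivity only on typical queries, but its barrier decreases as the learner's polynomial running time grows. We do not know whether one class of total targets can have both properties under a standard assumption. We also do not know how far an L-valued weak learner with ranking loss above 1/L can be improved, although Theorem 1 shows that its loss cannot in general be driven to zero.

## Appendix A. Proof of Lemma 6

Every value is at most 1/2, as a uniformly random order shows. Fix an integer g ≥ 3. We show that every number in [0, 1/2] is within 1/g of the value of a triangle-free oriented graph.

By the construction of Erdős (1959), there is a constant c > 0 such that, for all large M, some graph on M vertices has at least $M^{1+c}$ edges and no cycle of length at most g. Orient its edges independently at random.

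By Hoeffding's inequality, a fixed order has less than a 1/2 − 1/g fraction of backward arcs with probability at most $\exp(-2M^{1+c}/g^2)$. For large M this is less than 1/M!. Some orientation therefore has value at least 1/2 − 1/g.

Build this oriented graph one arc at a time, beginning with a single arc, whose value is 0. All the intermediate graphs are triangle-free. It suffices to show that adding an arc u → v increases the value by at most 1/g.

Before the arc is added, the undirected distance from u to v is at least g. Draw an order from an optimal distribution for the old graph, and independently draw ρ uniformly from {0, …, g−1}. Move all vertices within distance ρ of v in the old graph to the top. Preserve the relative order within the moved set and within its complement.

The new arc is never backward, because v moves and u does not. An old arc can change status only if exactly one of its endpoints moves. This happens for at most one value of ρ. Hence the probability that any old arc is backward increases by at most 1/g. ■
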